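# A Dichotomy for Set-Valued Prediction with Hidden Markov Models under the Non-Uniform Exponential Time Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** A set-valued classifier earns utility $g(s)$ when it returns $s$ classes that include the true one. Existing algorithms for maximizing the expected utility may inspect all $K$ classes. We ask when this can be improved to a time polynomial in the size $N$ of the model, for classes that are the leaves of a binary tree with probabilities given by a hidden Markov model. For every non-increasing $g$, the answer is governed by one number $r(g)\in[1,\infty]$. Under the non-uniform exponential time hypothesis, any constant-factor approximation needs time $N^{\Omega(r(g))}$, even if the classifier only has to say whether a given class belongs to its prediction. Conversely, if $r(g)$ is finite, a randomized algorithm finds a $(1-\varepsilon)$-optimal set in time $(N/\varepsilon)^{O(r(g))}$, apart from evaluating $g$. The geometric mean of precision and recall is on the easy side. The F$_\beta$-measure, and every other non-constant $(1/x)$-convex utility that does not depend on $K$, is on the hard side.

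**Keywords:** Set-valued prediction · Expected utility maximization · Hardness of approximation

## 1 Introduction

A classifier that cannot decide between several classes may return all of them, at a price that grows with their number. Mortier et al. (2019) studied how quickly the best such set can be found. They showed that it consists of the most probable classes, and that the search can stop early if the utility is $(1/x)$-convex, meaning that $1/g$ is convex. For large class spaces, such as those of language modelling, they proposed SVBOP-HF, a best-first search in a tree over the classes. Its cost is logarithmic in $K$ on favourable instances, but it can visit all $2K-1$ nodes.

We ask how far this worst case can be improved. Can a nearly optimal set always be found in time polynomial in $\log K$ and the size of the model? A tree with a separate classifier in each node already has size $K$, so the question concerns trees whose nodes share parameters. We study the classical case in which they do so through a finite hidden state.

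### 1.1 Set-based utility maximization with hidden states

Fix a test instance and omit it from the notation. The classes are the $K=2^n$ strings in $\mathcal Y=\{0,1\}^n$, and the nodes of the tree are their prefixes. A *model of width $m$* specifies

$$P(c)=\pi^{\top}A_{1,c_1}\cdots A_{n,c_n}\mathbf 1. \tag{1}$$

Here $\pi$ is a rational probability vector, and the $A_{t,\sigma}$ are non-negative rational $m\times m$ matrices with $A_{t,0}+A_{t,1}$ row-stochastic. We write $N\ge\max(n,m)$ for the bit size of the model. All node probabilities can be computed in polynomial time, so SVBOP-HF applies to these models.

A *utility* is a non-increasing sequence $g:\{1,2,\dots\}\to[0,1]$ with $g(1)>0$. The expected utility of a set and its Bayes-optimal value are

$$U(\hat Y)=g(|\hat Y|)\,P(\hat Y),\qquad U^*=\max_{\hat Y\subseteq\mathcal Y}U(\hat Y),$$

with $U(\emptyset)=0$. Good sets can be too large to list. To avoid favouring any representation, we only ask for a membership test.

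**Definition 1.** A *predictor* is an algorithm that takes a model, a random string and a class, and accepts or rejects. For a fixed model and random string, its prediction $\hat Y$ is the set of accepted classes. It has *ratio $C$* if, for every model, $U(\hat Y)\ge U^*/C$ with probability at least $3/4$.

The best utility available from $s$ classes of unit weight is

$$\varphi(s)=\max_{1\le i\le s} i\,g(i),\qquad \varphi(0)=0 .$$

The difficulty of prediction turns out to depend on how long $\varphi$ can stay nearly constant.

**Definition 2.** For $G\ge2$, let
$$\Lambda(G)=\max\{t/s:\ s,t\text{ integers},\ 1\le s\le t\le 2^G,\ \varphi(t)\le G\,\varphi(s)\}.$$
The *plateau exponent* of $g$ is $r(g)=\limsup_{G\to\infty}\log\Lambda(G)/\log G$.

Since $\varphi(t)\le t\varphi(1)$, we always have $r(g)\ge1$. Logarithms are to base two.

### 1.2 Contributions and outline

Our main lower bound assumes the circuit form of the exponential time hypothesis (Impagliazzo et al., 2001).

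**Hypothesis (non-uniform ETH).** There is $\gamma>0$ such that, for all sufficiently large $M$, Boolean circuits deciding 3-SAT on formulas with $M$ clauses have size at least $2^{\gamma M}$.

Under this hypothesis, Section 2 shows that a predictor with constant ratio and running time $O(N^d)$ must have $d=\Omega(r(g))$. No convexity or regularity of $g$ is needed. When $s\,g(s)$ is bounded, as it is for every non-constant $(1/x)$-convex utility, $\mathrm{NP}\not\subseteq\mathrm{P/poly}$ suffices to exclude polynomial time.

Section 3 shows, without any hypothesis, that the exponent $O(r(g))$ is attainable, apart from the cost of evaluating $g$. It also shows that node queries, on which SVBOP-HF relies, cannot achieve this. Section 4 discusses related work.

## 2 Theoretical results

We first prove the lower bound for an arbitrary utility, and then apply it to utilities from the literature.

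### 2.1 General results

It is not enough to hide a class of high probability. A predictor could accept all classes above some threshold without ever finding one of them. We therefore build models in which the membership of a class *known to us* reveals whether other classes of high probability exist.

A *system of order $\ell$* consists of $\ell$ linear equations in $z\in\{0,1\}^\ell$, with integer coefficients and right-hand sides of absolute value at most $2\ell^2$. Below, $\mathcal D_1$ denotes a distribution over systems with exactly one solution, and $\mathcal D_0$ a distribution over systems with none. The *advantage* of a circuit is its acceptance probability under $\mathcal D_1$ minus that under $\mathcal D_0$. The first lemma combines two standard arguments.

**Lemma 1.** *Let $\ell=5M$. Suppose that for every pair $(\mathcal D_1,\mathcal D_0)$ of order $\ell$, some circuit of size at most $\sigma$ has advantage at least $1/\sigma$. Then 3-SAT with $M$ clauses has circuits of size $(\sigma\ell)^{O(1)}$.*

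*Proof.* Consider the finite zero-sum game in which one player picks a uniquely solvable system $E_1$ and an unsolvable system $E_0$. The other player picks a circuit $Q$ of size at most $\sigma$ and receives $Q(E_1)-Q(E_0)$. By the minimax theorem, some distribution over circuits has expected payoff at least $1/\sigma$ against every pair.

There are $2^{\ell^{O(1)}}$ systems. By Hoeffding's inequality, some sample of $\sigma^2\ell^{O(1)}$ circuits estimates all their acceptance probabilities within $1/(3\sigma)$. Thresholding the estimate gives one circuit $Q^*$ that accepts every uniquely solvable system and rejects every unsolvable one.

Given a formula, replace each clause with literals $l_1,l_2,l_3$ by the equation $l_1+l_2+l_3+y+y'=3$, where $y,y'$ are new bits. This preserves satisfiability and uses at most $\ell$ variables, which we pad to exactly $\ell$. Add an equation $\sum_i a_iz_i=W$, and pad with trivial equations.

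The isolation lemma (Mulmuley et al., 1987) states that, for independent uniform $a_i\in\{1,\dots,2\ell\}$, a non-empty subset of $\{0,1\}^\ell$ has a unique minimizer of $\sum_i a_iz_i$ with probability at least $1/2$. By a union bound over formulas, there is a fixed list of $\ell^{O(1)}$ vectors $a$ such that every satisfiable formula gives a uniquely solvable system for some listed $a$ and some $W\in\{0,\dots,2\ell^2\}$. Unsatisfiable formulas give only unsolvable systems. The disjunction of $Q^*$ over all these choices decides the formula. ∎

The next lemma contains the main construction.

**Lemma 2.** *There is an absolute constant $c_0\ge1$ with the following property. Let $H\ge2$ and $s\ge1$ be powers of two, let $1\le C\le H$, and let $K=128H^3\,2^{5M}s$ satisfy $\log K\le H$. Suppose that*

*(a) $\varphi(K)\le H\varphi(s)$, and*

*(b) $\varphi(x)<\varphi(s)/(2C)$ for all integers $1\le x<s/H$.*

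*If a predictor has ratio $C$ and takes at most $T$ steps on all models of size at most $H^{c_0}$, then 3-SAT with $M$ clauses has circuits of size $O((HT)^{c_0})$.*

*Proof.* Put $\ell=5M$, $k=128H^3$ and $\Gamma=2H^2$. Fix a prime $p$ with $4\ell^3\Gamma^2<p\le8\ell^3\Gamma^2$.

**The model.** For a system $E$, let $e_i(z)$ be the left-hand side minus the right-hand side of its $i$-th equation. Define

$$f_E(z)=\frac1p\,\Big|\Big\{\xi\in\mathbb F_p:\ \sum_{i=1}^{\ell}e_i(z)\,\xi^{i-1}=0\Big\}\Big|.$$

If $z$ solves $E$, then $f_E(z)=1$. Otherwise the polynomial is non-zero modulo $p$, because $|e_i(z)|\le4\ell^3<p$. In that case $f_E(z)\le \ell/p\le\Gamma^{-2}$.

Given systems $E_0,\dots,E_{k-1}$, take as classes the $K$ triples $(j,z,y)$ with $0\le j<k$, $z\in\{0,1\}^\ell$ and $y\in\{0,1\}^{\log s}$. Give them the weights

$$\omega(j,z,y)=\begin{cases}f_{E_0}(z)&\text{if }j=0,\\ f_{E_j}(z)/\Gamma&\text{if }j\ge1.\end{cases}$$

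Let $P=\omega/Z$, where $Z$ is the total weight. One of the systems will always be solvable, so $Z>0$.

These weights are computed by a layered weighted automaton with $kp^2$ states per layer. It chooses $\xi$ with weight $1/p$, reads and stores $j$, and evaluates $\sum_i e_i(z)\xi^{i-1}$ while reading $z$. This is possible because the expression is affine in $z$. It ignores $y$, and its final weight is $1$, $1/\Gamma$ or $0$, as appropriate.

To obtain the form (1), let $b_t(i)$ be the total weight of all continuations from state $i$ in layer $t$. Multiply each transition $i\to i'$ into layer $t$ by $b_t(i')/b_{t-1}(i)$, and the initial weight of $i$ by $b_0(i)/Z$. Rows with $b_{t-1}(i)=0$ are never reached and can be filled arbitrarily. The factors telescope, so the result represents $P$. Its size and construction time are $H^{O(1)}$.

**Two experiments.** Fix any pair $(\mathcal D_1,\mathcal D_0)$. Draw $J$ uniformly from $\{1,\dots,k-1\}$ and $E_J$ from $\mathcal D_1$. Draw the other systems independently, from $\mathcal D_0$ in experiment 0 and from $\mathcal D_1$ in experiment 1. When $E_j$ has the unique solution $z_j$, let $B_j$ be the block of $s$ classes $(j,z_j,y)$.

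Our test draws $3H$ independent uniform classes from $B_J$ and runs the predictor on them with a common random string. It accepts if at least one of them belongs to $\hat Y$. Call $\hat Y$ *good* if $U(\hat Y)\ge U^*/C$.

In experiment 0, the classes in $B_J$ have weight $1/\Gamma$ and all others have weight at most $\Gamma^{-2}$. Hence $ZU^*\ge\varphi(s)/\Gamma$. For a good set with $x=|\hat Y\cap B_J|$, condition (a) gives

$$\frac{\varphi(s)}{C\Gamma}\le g(|\hat Y|)\Big(\frac x\Gamma+\frac{|\hat Y|}{\Gamma^2}\Big)\le\frac{\varphi(x)}\Gamma+\frac{H\varphi(s)}{\Gamma^2}\le\frac{\varphi(x)}\Gamma+\frac{\varphi(s)}{2C\Gamma}.$$

Thus $\varphi(x)\ge\varphi(s)/(2C)$, and (b) forces $x\ge s/H$. The test accepts with probability at least $\frac34(1-e^{-3})>0.7$.

In experiment 1, the classes in $B_0$ have weight $1$ and all others have weight at most $1/\Gamma$. Hence $ZU^*\ge\varphi(s)$, and a good set satisfies

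$$\frac{\varphi(s)}C\le g(|\hat Y|)\Big(s+\frac{|\hat Y|}\Gamma\Big)\le H\varphi(s)\frac{s}{|\hat Y|}+\frac{\varphi(s)}{2C}.$$

Thus $|\hat Y|\le2H^2s$. In this experiment all $k$ systems are independent draws from $\mathcal D_1$, so $J$ is independent of the systems and of $\hat Y$. The blocks are disjoint, so each tested class lies in a given good set with probability at most $2H^2/(k-1)$. The test accepts with probability at most $\frac14+6H^3/(k-1)<0.3$.

**The circuit.** Pass from experiment 0 to experiment 1 by changing the distribution of one system at a time. One of these $k-1$ steps lowers the acceptance probability by at least $0.4/k$. By averaging, we can fix all other random choices while keeping this difference. In particular, we fix $J$ and $E_J$, and hence the solution $z_J$ and the tested classes.

What remains is a computation whose only input is one system. Its negation is a circuit of size $(HT)^{O(1)}$ with advantage at least $0.4/k$. Since $(\mathcal D_1,\mathcal D_0)$ was arbitrary, Lemma 1 completes the proof. ∎

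Condition (a) asks for a plateau to the right of $s$, and condition (b) for some growth to its left. A long plateau always supplies a point with both properties.

**Theorem 1.** *Assume non-uniform ETH. There is a constant $c_1$, depending only on $\gamma$, such that the following holds for every utility $g$ and all constants $C,d\ge1$. If $g$ has a predictor with ratio $C$ and running time $O(N^d)$, then $r(g)\le c_1d$.*

*Proof.* Let $L\ge8$ be an integer with $L+1<r(g)$. Since $\Lambda$ is non-decreasing, there are arbitrarily large powers of two $G=2^h$ with $\Lambda(G)\ge G^{L+1}$. Rounding the left end of the corresponding plateau upwards gives a power of two $s_0$ with

$$G^Ls_0\le2^G,\qquad\varphi(G^Ls_0)\le G\varphi(s_0).$$

Start from $s=s_0$. As long as $s\ge G$ and $\varphi(s/G)\ge\varphi(s)/(2C)$, replace $s$ by $s/G$. The final value of $s$ satisfies (b) for every $H\ge G$. It also satisfies

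$$\varphi(G^Ls)\le(2C)^LG\,\varphi(s). \tag{2}$$

Indeed, if at least $L$ replacements were made, then $G^Ls$ is the value held $L$ replacements earlier. Otherwise $\varphi(G^Ls)\le G\varphi(s_0)\le G(2C)^L\varphi(s)$.

Set $H=G^2$ and $M=\lfloor(L-7)h/5\rfloor$. For large $G$, the number $K$ in Lemma 2 is at most $G^Ls\le2^G$, and $(2C)^L\le G$. So (2) gives (a), and the lemma applies with $T=O(H^{c_0d})$. It yields circuits of size $O(G^{4c_0^2d})$ for formulas with $M$ clauses.

The hypothesis now requires $\gamma M\le4c_0^2dh+O(1)$. Letting $h$ grow gives $L\le7+20c_0^2d/\gamma$. This holds for every $L$ as above, so $r(g)\le10+20c_0^2d/\gamma$. ∎

The constant $c_1$ does not depend on $C$. Accepting a poor constant ratio therefore does not change the order of the exponent.

### 2.2 Considerations for specific utility functions

For the usual utilities, a weaker assumption gives a stronger inapproximability factor.

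**Theorem 2.** *Let $g$ be a utility with $s\,g(s)$ bounded. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, no polynomial-time predictor has ratio $N^{1/c_0}$. This applies to every positive, non-constant, $(1/x)$-convex utility.*

*Proof.* Use Lemma 2 with $s=1$, so that (b) is vacuous. Let $C=H$ be the least power of two above both $10M+100$ and $\sup_t\varphi(t)/\varphi(1)$. Then (a) holds, and $\log K=7+3\log H+5M\le H$. On models of size at most $H^{c_0}$ the predictor has ratio $H$, so 3-SAT has circuits of polynomial size.

For the last claim, a non-decreasing, non-constant, convex sequence $1/g$ grows at least linearly. Hence $s\,g(s)$ is bounded. ∎

This is consistent with the stopping rule of Mortier et al. (2019), which limits the number of classes requested but not the cost of finding them.

| Utility | $g(s)$ | $r(g)$ |
|---|---|---|
| Recall | $1$ | $1$ |
| Geometric mean of precision and recall | $s^{-1/2}$ | $2$ |
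| Weighted geometric mean, $0<a<1$ | $s^{-a}$ | $1/(1-a)$ |
| Precision | $1/s$ | $\infty$ |
| F$_\beta$-measure | $(1+\beta^2)/(s+\beta^2)$ | $\infty$ |
| Credal utility | $\delta/s-(\delta-1)/s^2$, $\delta\in\{1.6,2.2\}$ | $\infty$ |
| Exponential utility | $1-e^{-\delta/s}$ | $\infty$ |
| Logarithmic utility | $\ln(1+1/s)$ | $\infty$ |

The finite entries follow from $\varphi(s)=s^{1-a}$. In the other rows $\varphi$ is bounded.

The overall rate of decay does not determine $r(g)$. Let $s_0=4$ and $s_{j+1}=s_j^2$. Put $g(s)=s^{-1/2}$ for $s\le4$, and

$$g(s)=\max\{\sqrt{s_j}/s,\ 1/s_j\}\qquad\text{for }s_j\le s\le s_{j+1}.$$

Then $s^{-2/3}\le g(s)\le s^{-1/2}$, so $g$ lies between utilities with exponents $3$ and $2$. Yet $\varphi$ is constant on each interval $[s_j,s_j^{3/2}]$, and so $r(g)=\infty$.

Theorems 1 and 2 concern one sequence $g$ used for all $K$. Utilities that change with $K$ can behave differently. For example, the generalized reject option of Mortier et al. (2019) satisfies $g\ge1-\alpha$. Extended by a constant beyond $K$, it has $\Lambda(G)\le G/(1-\alpha)$. Theorem 3 below therefore makes it tractable for fixed $\alpha<1$.

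## 3 Algorithmic solutions

We now show that Theorem 1 is tight up to the constant $c_1$. The algorithm first compresses the tree into a short weighted list of classes, and then chooses a cutoff from that list.

### 3.1 Level-wise resampling

For a node $v$ at depth $t$, let $\alpha(v)=\pi^\top A_{1,v_1}\cdots A_{t,v_t}$. For every suffix $z$ we have $P(vz)=\alpha(v)\cdot\beta(z)$, where $\beta(z)$ is a non-negative vector that does not depend on $v$.

**Algorithm 1** (input: a model and an integer $\rho\ge1$)

1. Let $L_0$ contain the root, with weight $1$.
2. For $t=1,\dots,n$:
   - Let $L'$ contain the children of the nodes in $L_{t-1}$, each with the weight $w$ of its parent.
   - For $v\in L'$ and $j\le m$, let $W_j(v)$ be the total weight of all $v'\in L'$ with $\alpha_j(v')\ge\alpha_j(v)$. Put $R(v)=\min_jW_j(v)$.
   - Let $q(v)$ be $\min\{1,\rho\,w(v)/R(v)\}$, rounded up to a power of two.
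   - Keep each $v$ in $L_t$ independently with probability $q(v)$, with new weight $w(v)/q(v)$.
3. Return $L_n$.

For $S\subseteq\mathcal Y$, let $w(S)$ be the total weight of $S\cap L_n$. The next lemma shows that, when counting classes of probability at least $\tau$, only those of probability at least $\tau/m$ enter the error bound.

**Lemma 3.** *For every $t$, $\mathbb E|L_t|\le2\rho m(n+1)$. For every $S$, $\mathbb E\,w(S)=|S|$. Moreover, suppose that all classes in $S\neq\emptyset$ have probability at least $\tau>0$, and let $D=\{c:P(c)\ge\tau/m\}$. Then for all $x,\delta>0$,*

$$\Pr\big[\,|w(S)-|S||>x\,\big]\le\delta+\frac{n|S||D|}{\delta\rho x^2}. \tag{3}$$

*Proof.* Let $n_S(v)$ count the classes of $S$ in the subtree of $v$, and put $X_t(S)=\sum_{v\in L_t}w(v)n_S(v)$. Passing to the children preserves this sum, and resampling preserves its expectation. So $X_t(S)$ is a non-negative martingale from $|S|$ to $w(S)$.

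All weights are positive integers. Let $W$ be the total weight of $L'$, so that $\mathbb EW=2^t$. Sorting $L'$ by decreasing $\alpha_j$ shows that

$$\sum_{v\in L'}\frac{w(v)}{W_j(v)}\le\sum_{i=1}^W\frac1i\le\log(1+W).$$

Since $q(v)\le2\rho\sum_jw(v)/W_j(v)$, Jensen's inequality gives the bound on $\mathbb E|L_t|$.

Now let $v\in L'$ and $vz\in S$. Some coordinate $j$ has $\alpha_j(v)\beta_j(z)\ge\tau/m$. Every $v'$ with $\alpha_j(v')\ge\alpha_j(v)$ then has $v'z\in D$, and these nodes have total weight at least $R(v)$. Summing over $z$ gives

$$R(v)\,n_S(v)\le X_{t-1}(D).$$

Only nodes with $q(v)<1$ contribute variance, and they have $q(v)\ge\rho w(v)/R(v)$. The conditional variance of step $t$ is therefore at most

$$\frac1\rho\sum_{v\in L'}w(v)R(v)\,n_S(v)^2\le\frac{X_{t-1}(S)\,X_{t-1}(D)}\rho .$$

Stop the martingale $X_t(S)$ as soon as $X_t(D)>|D|/\delta$. By the maximal inequality for non-negative martingales, this happens with probability at most $\delta$. The stopped martingale has variance at most $n|S||D|/(\delta\rho)$, and Chebyshev's inequality gives (3). ∎

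### 3.2 From the list to a prediction

Order the classes by decreasing probability, breaking ties lexicographically. Form a multiset with $w(c)$ copies of $P(c)$ for each $c\in L_n$, padded with zeros. Let $F(s)$ be the sum of its $s$ largest entries. This function is non-decreasing and concave, has $F(0)=0$, and can be evaluated from the list.

**Algorithm 2** (input: $L_n$ and $\theta>0$)

1. For each size $s\le K$ of the form $\lceil(1+\theta)^j\rceil$, $j\geq0$, compute a value $\tilde g(s)\in[(1-\theta)g(s),\,g(s)]$.
2. Among these sizes, let $\hat s$ maximize $\tilde g(s)F(s)$.
3. Let $\hat c$ be the first class in the ordered list at which the running sum of $w(c)P(c)$ reaches $(1-2\theta)F(\hat s)$.
4. Predict all classes of $\mathcal Y$ up to and including $\hat c$.

Membership in this prediction is decided by one comparison with $\hat c$.

**Theorem 3.** *Let $g$ be any utility, let $0<\varepsilon<1$, and put $G=480m(n+1)^2/\varepsilon$. Given a number $\bar\Lambda\ge\Lambda(G)$, Algorithms 1 and 2, with suitable parameters, produce a set with $U(\hat Y)\ge(1-\varepsilon)U^*$ with probability at least $3/4$. They take time $\bar\Lambda\,(N/\varepsilon)^{O(1)}$, plus $O(n/\varepsilon)$ evaluations of $g$ to relative error $\varepsilon/12$.*

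*Proof.* Only ratios of sizes up to $K$ will matter, so we may cap $\bar\Lambda$ at $K$. Set

$$\theta=\frac\varepsilon{12},\qquad B=20(n+1),\qquad\eta=\frac\theta{2B(n+1)}=\frac mG,\qquad\rho=\Big\lceil\frac{10^6n^3\bar\Lambda}{\theta^4}\Big\rceil .$$

Let $p_1\ge\dots\ge p_K$ be the class probabilities, and let $w_k$ be the final weight of the class of rank $k$, or zero if it is absent. Write

$$\mu_i=\sum_{k\le i}p_k,\qquad\hat\mu_i=\sum_{k\le i}w_kp_k,\qquad\hat w_i=\sum_{k\le i}w_k .$$

Then $U^*=\max_sg(s)\mu_s$ and $F(\hat w_i)=\hat\mu_i$. Call rank $k$ *relevant* if $\varphi(k)p_k\ge\eta U^*$. For an irrelevant rank $k\le s$,

$$g(s)\,k\,p_k<\eta U^*. \tag{4}$$

**Estimating ranks.** We claim that, with probability at least $0.86$,

$$|\hat w_k-k|\le\theta k\ \text{ for all relevant }k,\qquad\hat w_k\le Bk\ \text{ for all }k. \tag{5}$$

Since $\mathbb E\sum_kw_k/k\le n+1$, Markov's inequality gives $\sum_kw_k/k\le B$ with probability at least $0.95$. This implies the second statement.

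For the first, let $k$ be relevant and $D=\{c:P(c)\ge p_k/m\}$. A suitable subset of $D$ has utility at least $\varphi(|D|)p_k/m$. Hence $\varphi(|D|)\le mU^*/p_k\le G\varphi(k)$. As $k\le|D|\le K\le2^G$, we obtain $|D|\le\bar\Lambda k$.

Partition the ranks into geometric intervals of ratio $1+\theta/4$, and mark the first and last relevant rank in each. There are at most $I=10n/\theta$ marks. For each marked $k$, apply (3) to the first $k$ classes, with $x=\theta k/4$ and $\delta=1/(20I)$. The total failure probability is at most

$$\frac1{20}+\frac{320\,I^2n\bar\Lambda}{\rho\theta^2}\le0.082 .$$

Monotonicity of $\hat w_k$ extends the estimate from the marks to all relevant ranks, with error at most $\theta k$. This proves the claim. From now on assume (5).

**Estimating masses.** Let $i\le s$. Put $\Delta_k=p_k-p_{k+1}$ for $k<i$, and $\Delta_i=p_i$. Summation by parts gives

$$\hat\mu_i-\mu_i=\sum_{k\le i}(\hat w_k-k)\Delta_k,\qquad \mu_i=\sum_{k\le i}k\Delta_k .$$

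The relevant ranks contribute at most $\theta\mu_i$ to the absolute error. Split the other ranks among the $n+1$ intervals $[2^j,2^{j+1})$. If $k_0$ is the first irrelevant rank in an interval, the irrelevant ranks there contribute at most $2Bk_0p_{k_0}$. By (4),

$$g(s)\,|\hat\mu_i-\mu_i|\le\theta U^*+2B(n+1)\eta U^*=2\theta U^*. \tag{6}$$

**Choosing the size.** For any $s\le K$, let $i$ be the last relevant rank up to $s$, or $0$ if there is none. By (4), $g(s)(\mu_s-\mu_i)\le\eta(n+1)U^*\le\theta U^*$. By (5) and concavity, $F(s)\ge F(i)\ge(1-\theta)\hat\mu_i$. Together with (6), this gives

$$g(s)F(s)\ge g(s)\mu_s-4\theta U^*.$$

If $s^*$ is an optimal size, the algorithm tries some $s\in[s^*/(1+\theta),s^*]$. This size has $g(s)\mu_s\ge g(s^*)(s/s^*)\mu_{s^*}\ge(1-\theta)U^*$. Allowing for the error in $\tilde g$, we get

$$g(\hat s)F(\hat s)\ge(1-6\theta)U^*\ge U^*/2. \tag{7}$$

**Choosing the cutoff.** Now let $i$ be the rank of $\hat c$. By its definition,

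$$F(\hat w_{i-1})=\hat\mu_{i-1}<(1-2\theta)F(\hat s).$$

Monotonicity and concavity of $F$ imply $\hat w_{i-1}<(1-2\theta)\hat s$. Also $F(\hat s)\le\hat\mu_{i-1}+\hat s\,p_i$, so $\hat s\,p_i>2\theta F(\hat s)$.

Suppose that $i>\hat s$. Then (7) gives $\varphi(\hat s)p_{\hat s}\ge g(\hat s)\,\hat s\,p_i>\theta U^*$, so $\hat s$ is relevant. This implies $\hat w_{i-1}\ge\hat w_{\hat s}\ge(1-\theta)\hat s$, a contradiction. Hence $i\le\hat s$, and (6) and (7) yield

$$U(\hat Y)\ge g(\hat s)\mu_i\ge(1-2\theta)\,g(\hat s)F(\hat s)-2\theta U^*\ge(1-10\theta)U^*.$$

**Running time.** A new weight never exceeds the total weight of $L'$, and $|L'|\le2^n$, so all weights have $O(n^2)$ bits. Each level requires matrix-vector products and $m$ sorts. By Lemma 3 the expected time is at most $\rho\,(N/\varepsilon)^{O(1)}$. Aborting after ten times this bound adds at most $0.1$ to the failure probability, which stays below $1/4$. ∎

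Call $g$ *efficiently computable* if $g(s)$ can be evaluated to relative error $\theta$ in time polynomial in $\log s$ and $1/\theta$.

**Corollary 1.** *Let $g$ be an efficiently computable utility. If $r(g)<\infty$, there is a predictor with ratio $1/(1-\varepsilon)$ and running time polynomial in $N$ and $1/\varepsilon$. Apart from evaluating $g$, its time is $(N/\varepsilon)^{O(r(g))}$. If $r(g)=\infty$ and non-uniform ETH holds, no polynomial-time predictor has any constant ratio.*

*Proof.* If $r(g)<\infty$, then $\Lambda(G)\le c_gG^{r(g)+1}$ for some constant $c_g$, and Theorem 3 applies. The second statement follows from Theorem 1. ∎

For example, take $g(s)=s^{-a}$ with rational $0\le a<1$. Under the hypothesis, the best exponent of $N$ for any fixed ratio $C>1$ is $\Theta(1/(1-a))$.

### 3.3 Node queries are not enough

Algorithm 1 uses the vectors $\alpha(v)$, whereas SVBOP-HF sees only node probabilities. Some such extra access is necessary, even for a utility with $r(g)=2$.

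**Proposition 1.** *Let $g(s)=s^{-1/2}$. A predictor with ratio $2$ that accesses $P$ only by querying node probabilities needs $\Omega(\sqrt K)$ queries in the worst case, even on models of width two.*

*Proof.* Under the uniform distribution, $U(\hat Y)\ge U^*/2$ forces $|\hat Y|\ge K/4$.

Let $h=\lfloor n/2\rfloor-2$. For a node $v$ at depth $h$, obtain $P_v$ from the uniform distribution by moving all mass below $v$ to its leftmost leaf. This has width two, since the state only records whether the prefix agrees with $v$. Here $U^*\ge2^{-h}$ and $U(\hat Y)\le2^{-h}(|\hat Y|^{-1/2}+1/4)$. So $U(\hat Y)\ge U^*/2$ forces $|\hat Y|\le16$.

Run the predictor on 20 uniform classes with a common random string. For large $K$, it accepts at least one with probability above $0.7$ under the uniform distribution, and below $0.3$ under every $P_v$. If it makes at most $Q$ queries per class and $v$ is uniform, the two executions differ with probability at most $20Q\,2^{-h}$, because they agree until a query enters the subtree of $v$. Hence $Q\ge2^h/50$. ∎

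## 4 Related work

The closest work is that of Mortier et al. (2019), which extends the F$_\beta$ algorithm of del Coz et al. (2009) and supplies the framework used here. Mortier et al. (2022) restrict predictions to unions of a few nodes of a hierarchy. Our lower bound applies to any representation with an efficient membership test.

Finding the most probable string of a hidden Markov model is NP-hard (Goodman, 1998; Casacuberta and de la Higuera, 2000). It is also hard to approximate (Lyngsø and Pedersen, 2002), and Conaty et al. (2017) prove strong inapproximability for the analogous problem in sum-product networks. Such results already make it hard to *list* a good set when $s\,g(s)$ is bounded. They do not cover membership tests, and they do not locate the boundary among utilities.

The proof of Lemma 2 uses polynomial fingerprinting in the style of Freivalds (1979) and the hybrid argument of Goldwasser and Micali (1984). The minimax step in Lemma 1 is familiar from hard-core distributions (Impagliazzo, 1995). Testing an implicitly described set on a solution supplied as advice is an idea from Dell et al. (2013), who study procedures that isolate one satisfying assignment. Our addition is to make utility maximization force such a pruning, at a cost determined by the plateaus of $\varphi$.

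Level-wise sampling underlies the approximation scheme of Arenas et al. (2021) for counting the words accepted by an automaton. Sun and Meel (2026) combine schemes of this kind with hidden Markov models for constrained generation. In those problems an automaton specifies the set, whereas here the set has to be chosen.

Algorithm 1 draws on unbiased particle resampling (Fearnhead and Clifford, 2003), sensitivity sampling (Langberg and Schulman, 2010), and inclusion probabilities inversely proportional to rank (Cohen, 1997). Discarding irrelevant ranks parallels the treatment of contributing levels in sketches for symmetric norms (Błasiok et al., 2017). A cost exponent that grows with $p$ also appears in the space needed for $\ell_p$ subspace sketches (Li et al., 2019).

## 5 Conclusion

For hidden Markov models, and under non-uniform ETH, an efficiently computable utility admits polynomial-time approximate prediction exactly when its plateau exponent is finite. Apart from the cost of evaluating the utility, the same number determines the degree of the polynomial up to a constant factor. The non-constant $(1/x)$-convex sequences, which permit early stopping, all fall on the hard side.

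The algorithm serves to establish tightness, and its constants have not been tuned for practical use. It remains open to determine the exact constant in the exponent, and to obtain the lower bound for membership tests from the uniform hypothesis.
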